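\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\Chan}{\mathcal{C}han}

\title{\bf Kraus rank, complex Stiefel manifolds,\\ and the threshold for traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

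\begin{document}
\maketitle

\begin{abstract}
Quantum channels with $r$ Kraus operators, that is, with an $r$-level environment, are parameterized by a complex Stiefel manifold. For an $n$-level system, $r=n$ operators represent an optimal channel for any linear objective, and $r=n^2$ operators are known to exclude traps (local but not global minima). In this work, we find where between these values the traps disappear. If $r>\frac{7}{20}n^2$, no linear objective has a trap, and every second-order critical point is a global minimum. If $n\le r\le\frac{7}{20}n^2-3n$, some linear objective has a trap. For $n\le 6$ the threshold is found exactly. For arbitrary input and output dimensions $n$ and $m$, we obtain it to within $3n+1$ as an explicit piecewise quadratic function with infinitely many pieces. The proof rests on an algebraic description of all possible traps and on a dimension inequality for products of matrix subspaces. Finally, we show that for general convex objectives the full number $nm$ of Kraus operators cannot be reduced even by one.
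\end{abstract}

\section{Introduction}

A quantum channel from an $n$-level to an $m$-level system has the form $\Phi(\rho)=\sum_{l=1}^rK_l\rho K_l^\dagger$ with $\sum_lK_l^\dagger K_l=\I_n$. The tuples $(K_1,\dots,K_r)$ form the complex Stiefel manifold $V_n(\CC^{mr})$, and $r$ is the dimension of the environment that implements the channel. Local search over Kraus operators is used in the control of open systems~\cite{Pechen,Oza}, in error correction~\cite{RW} and in process tomography~\cite{Ahmed}. Whether such a search can end in a trap, i.e.\ in a local but not global optimum, is the basic question of the theory of quantum control landscapes~\cite{Rabitz}.

For the mean value of one observable in one output state, traps were excluded in~\cite{Pechen,Wu}. Russkikh, Volkov and Pechen~\cite{RVP} excluded them for every continuous convex objective when $r=nm$; for linear objectives see also~\cite{RW}. Their argument needs the Stiefel manifold to cover the whole convex set of channels, so it does not apply to any smaller $r$. At the other extreme, sums of mean values can have traps on the unitary group~\cite{Ge}. By a theorem of Choi~\cite{Choi}, an extreme channel has Kraus rank at most $n$, so the optimum of a linear objective is already available at $r=n$. This leaves the question of how large the environment must be for the landscape to be free of traps.

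The Kraus parameterization is a Burer--Monteiro factorization~\cite{BM} of the Choi matrix, and the closest general results come from that theory. Boumal, Voroninski and Bandeira~\cite{BVB} gave two sufficient conditions for the absence of traps. Carried over to complex matrices and applied to channels, the first covers almost every linear objective when $r>n$. The second, stated in terms of dimensions of faces, covers every linear objective when $r\ge n^2/2$. Waldspurger and Waters~\cite{WW} showed that guarantees of the first type are essentially optimal. For the Max-Cut relaxation, O'Carroll, Srinivas and Vijayaraghavan~\cite{OSV} found the worst-case threshold by showing that the face condition is sharp. A guarantee for almost every objective says nothing about a prescribed one, for instance one with symmetries. To our knowledge, the worst-case threshold for quantum channels has not been determined.

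We determine this threshold for all $n$ and $m$, up to an error linear in $n$ (Theorem~\ref{main}). For $m=n$ it is
\[
\frac{7}{20}\,n^2+O(n),
\]
and for $n=2,3,4,5,6$ it is exactly $2,4,6,9,13$. The leading term is the same for smooth convex functions of $o(n^2)$ mean values. For the class of all convex objectives, the value $nm$ of~\cite{RVP} turns out to be optimal. The proof has three parts: a description of the points that can be traps (Theorem~\ref{criterion}), a dimension inequality for matrix subspaces (Theorem~\ref{dimension}), and a construction of traps from oriented graphs.

Sec.~\ref{sec:prelim} fixes the notation and the classes of objectives, and Sec.~\ref{sec:main} states the main result. Sec.~\ref{sec:criterion} gives the criterion for traps. It is used in Sec.~\ref{sec:absence} to exclude traps and in Sec.~\ref{sec:existence} to construct them. Sec.~\ref{sec:concl} contains the conclusions. The dimension inequality is proved in Appendix~\ref{A}, and the required graphs are built in Appendix~\ref{B}.

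\section{Quantum channels and objective functionals}
\label{sec:prelim}

In this section, we recall the Choi and Kraus descriptions of a channel and define the objectives to be studied.

Let $\cH=\CC^{m\times n}$ with the inner product $\langle A,B\rangle=\Tr(A^\dagger B)$ and the corresponding norm. We regard the Choi matrix of a channel $\Phi\in\Chan(n,m)$ as the operator
\[
C_\Phi=\sum_l|K_l\rangle\langle K_l|
\]
on $\cH$. It does not depend on the Kraus representation, and its rank is the least possible number of Kraus operators~\cite{Choi}. For a Hermitian $n\times n$ matrix $\Lambda$, let $\widehat\Lambda$ be the Hermitian operator $A\mapsto A\Lambda$ on $\cH$. The Choi matrices of channels form the compact convex set of operators $C\ge0$ such that
\begin{equation}\label{tp}
\Tr(\widehat\Lambda C)=\Tr\Lambda\qquad\text{for all Hermitian }\Lambda .
\end{equation}
These are $n^2$ real linear equations.

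We write
\[
V_n(\CC^{mr})=\Big\{K=(K_1,\dots,K_r)\in\cH^r:\ \sum_lK_l^\dagger K_l=\I_n\Big\}
\]
and denote by $\pi(K)$ the channel with Kraus operators $K_l$. A tuple $Z\in\cH^r$ is tangent to this manifold at $K$ if and only if
\begin{equation}\label{tangent}
\sum_l(K_l^\dagger Z_l+Z_l^\dagger K_l)=0 .
\end{equation}
The normal vectors are the tuples $(K_1\Lambda,\dots,K_r\Lambda)$ with Hermitian $\Lambda$.

\begin{definition}
For an integer $q\ge0$, the class $\fF_q$ consists of the functionals
\begin{equation}\label{class}
F(\Phi)=\Tr(H_0C_\Phi)+g\big(\Tr(H_1C_\Phi),\dots,\Tr(H_qC_\Phi)\big),
\end{equation}
where the $H_j$ are Hermitian operators on $\cH$ and $g\colon\RR^q\to\RR$ is a convex $C^2$ function. The functionals in $\fF_0$ are called linear.
\end{definition}

Up to a constant, the linear functionals are the finite sums of mean values $\sum_a\Tr(O_a\Phi(\rho_a))$. They include the average gate fidelity, the entanglement fidelity of a recovery operation, and the success probability of state discrimination. We always minimize, and maximization of a linear functional is covered by changing its sign.

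\begin{definition}
Let $\widetilde F=F\circ\pi$. A \emph{trap} of $F$ on $V_n(\CC^{mr})$ is a point of local, not necessarily strict, minimum of $\widetilde F$ that is not a point of global minimum of $\widetilde F$ on this manifold. A point $K$ is \emph{second-order critical} if $(\widetilde F\circ\gamma)'(0)=0$ and $(\widetilde F\circ\gamma)''(0)\ge0$ for every smooth curve $\gamma$ on the manifold with $\gamma(0)=K$.
\end{definition}

Every trap is second-order critical. We assume throughout that $r\ge n$. A smaller environment cannot solve all linear problems: the reset channel $\rho\mapsto\Tr(\rho)|1\rangle\langle1|$ has Kraus rank $n$ and is the only minimizer of $-\langle1|\Phi(\I_n)|1\rangle$.

\section{Kraus rank and the threshold for traps}
\label{sec:main}

In this section, we state the main result and its consequences. For real $n,m>0$, put
\begin{equation}\label{R}
k=\Big\lceil\frac{3m}{n}\Big\rceil+1,\qquad
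R(n,m)=\frac{k-1}{2k}\,n^2-\frac{3\big((k-1)n-2m\big)^2}{2(k^3-k)} .
\end{equation}
The first three pieces of this function are
\[
R(n,m)=
\begin{cases}
m(n-m), & 0<m\le n/3,\\[2pt]
\frac13n^2-\frac14(n-m)^2, & n/3\le m\le 2n/3,\\[2pt]
\frac38n^2-\frac1{40}(3n-2m)^2, & 2n/3\le m\le n .
\end{cases}
\]
In particular, $R(n,n)=\frac7{20}n^2$. For fixed $n$, the value $R(n,m)$ tends to $n^2/2$ as $m\to\infty$.

\begin{theorem}\label{main}
Let $n,m,r$ be positive integers with $r\ge n$.
\begin{enumerate}
\item[(i)] If $r>R(n,m)+q/2$ and $F\in\fF_q$, then for every second-order critical point $K\in V_n(\CC^{mr})$ the channel $\pi(K)$ minimizes $F$ over all of $\Chan(n,m)$. In particular, if $r>R(n,m)$, no linear functional has a trap.
\item[(ii)] If $r\le R(n,m)-3n$, some linear functional has a trap on $V_n(\CC^{mr})$. The same holds if $m\ge n\ge3$ and $r\le\lfloor n^2/3\rfloor$.
\item[(iii)] If $r<nm$, some functional in $\fF_{2r}$ with quadratic $g$ has a trap on $V_n(\CC^{mr})$.
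\end{enumerate}
\end{theorem}

Part (i) is proved in Sec.~\ref{sec:absence}, and parts (ii) and (iii) in Sec.~\ref{sec:existence}.

Let $r_*(n)$ be the least integer $r_0\ge n$ such that no linear functional has a trap on $V_n(\CC^{nr})$ for any $r\ge r_0$. Since $\lfloor n^2/3\rfloor=\lfloor7n^2/20\rfloor$ for $3\le n\le6$, the theorem gives the following.

\begin{corollary}
For every $n$,
\[
\frac7{20}n^2-3n<r_*(n)\le\Big\lfloor\frac7{20}n^2\Big\rfloor+1 .
\]
The upper bound is attained for $n\le6$. Thus $r_*(n)=2,4,6,9,13$ for $n=2,3,4,5,6$.
\end{corollary}

For example, every linear problem for two qubits has an optimal channel with $4$ Kraus operators. It takes exactly $6$ operators to exclude traps for all linear objectives. By part (iii) and~\cite{RVP}, it takes exactly $16$ to exclude them for all continuous convex objectives.

\begin{remark}
The threshold carries over to dynamic landscapes. Let a control $f$ act on an $n$-level system together with an $r$-level environment prepared in a pure state $|0\rangle$. Suppose that the map $\chi\colon f\mapsto U_T^f(\I_n\otimes|0\rangle)\in V_n(\CC^{nr})$ is continuous and surjective, as it is when the joint system is completely controllable at time $T$. Continuity and surjectivity imply that every control mapped to a trap is a trap of $\widetilde F\circ\chi$. So in the range (ii), complete controllability does not prevent traps. Conversely, if $\chi$ is open at a local minimum $f$ of $\widetilde F\circ\chi$, then $\chi(f)$ is a local minimum of $\widetilde F$. Hence, for linear $F$ and $r>\frac7{20}n^2$, no control at which $\chi$ is open is a trap.
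\end{remark}

\section{Control landscapes and a criterion for traps}
\label{sec:criterion}

In this section, we describe all points that can be traps in terms of the span of their Kraus operators. For a complex subspace $\cK\subset\cH$ and a matrix $W\in\cH$, define
\[
\cS(\cK)=\Span\{A^\dagger B: A,B\in\cK\},\qquad
N(\cK,W)=\{v\in\cK:\ v^\dagger W+W^\dagger v\in\cS(\cK)\}.
\]
The set $N(\cK,W)$ is a real subspace of $\cK$. It measures the freedom to mix a new Kraus operator $W$ into the existing ones while preserving the trace to first order.

\begin{theorem}\label{criterion}
Let $r\ge n$, $q\ge0$, $K\in V_n(\CC^{mr})$ and $\cK=\Span\{K_1,\dots,K_r\}$. The following conditions are equivalent.
\begin{enumerate}
\item[(a)] $K$ is a trap of some $F\in\fF_q$.
\item[(b)] $K$ is second-order critical for some $F\in\fF_q$ such that $\pi(K)$ does not minimize $F$ over $\Chan(n,m)$.
\item[(c)] $\dim\cK=r$, and $\dim_\RR N(\cK,W)\le q$ for some $W\notin\cK$.
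\end{enumerate}
If they hold, the functional in (a) can be chosen with quadratic $g$.
\end{theorem}

The operator $S$ in the proof and the treatment of linearly dependent $K_l$ are standard for Burer--Monteiro factorizations~\cite{BM,Journee,BVB}. The last step is the rank reduction of Barvinok and Pataki~\cite{Barvinok,Pataki}.

\begin{proof}
Clearly (a) implies (b).

\emph{(b) implies (c).} Let $C=C_{\pi(K)}$, and let $G=H_0+\sum_j(\partial_jg)H_j$ be the gradient of~\eqref{class} at $C$. Since $K$ is critical, the tuple $(GK_l)_l$ is normal to the manifold. So there is a Hermitian $\Lambda$ such that $S=G-\widehat\Lambda$ vanishes on $\cK$. By~\eqref{tp} and $SC=0$, we have $\Tr G(C_\Phi-C)=\Tr(SC_\Phi)$ for every channel $\Phi$. Convexity and Taylor's formula now give, with some constant $c$,
\begin{equation}\label{taylor}
0\le F(\Phi)-\widetilde F(K)-\Tr(SC_\Phi)\le c\sum_{j=1}^q\big|\Tr H_j(C_\Phi-C)\big|^2 .
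\end{equation}
As $\pi(K)$ is not a minimizer, $S$ is not positive semi-definite. Choose $W$ with $\langle W,SW\rangle<0$. Then $W\notin\cK$.

Let $\mathcal T$ be the real vector space of tangent vectors of the form
\[
Z_l=z_lW+L_l,\qquad z\in\CC^r,\quad L_l\in\cK .
\]
Consider on $\mathcal T$ the $q$ real linear forms $\omega_j(Z)=\re\sum_l\langle K_l,H_jZ_l\rangle$. If all of them vanish at $Z$, the right-hand side of~\eqref{taylor} is $O(t^4)$ along a curve $\gamma(t)$ with $\gamma(0)=K$ and velocity $Z$. Since $S$ is Hermitian and vanishes on $\cK$,
\[
\widetilde F(\gamma(t))=\widetilde F(K)+t^2\|z\|^2\langle W,SW\rangle+O(t^3).
\]
Second-order criticality forces $z=0$. Thus the map $Z\mapsto z$ vanishes on the common kernel of the $\omega_j$, and its image has real dimension at most $q$.

For $z\in\CC^r$ put $v=\sum_l\bar z_lK_l$. If $v=0$, then $Z_l=z_lW$ satisfies~\eqref{tangent}, and $\omega_j(Z)=\re\langle v,H_jW\rangle=0$ for all $j$. Hence $z=0$, which proves that $\dim\cK=r$. If $v\in N(\cK,W)$, we can write
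\[
v^\dagger W+W^\dagger v=-2\sum_lK_l^\dagger L_l,\qquad L_l\in\cK .
\]
The left-hand side is Hermitian, so $Z_l=z_lW+L_l$ satisfies~\eqref{tangent}. Therefore $z$ lies in the image of $\mathcal T$, and $\dim_\RR N(\cK,W)\le q$.

\emph{(c) implies (a).} The space $N=N(\cK,W)$ does not change if we add an element of $\cK$ to $W$ or multiply $W$ by a positive number. So we may assume that $W\perp\cK$ and $\|W\|=1$. Let $\Pi$ be the orthogonal projection onto $(\cK\oplus\CC W)^\perp$. Let $P$ be the projection onto $N$ that is orthogonal for $\re\langle\cdot,\cdot\rangle$. For $M>0$ define
\begin{equation}\label{bad}
F(\Phi)=-\langle W,C_\Phi W\rangle+M\Tr(\Pi C_\Phi)+M\|P(C_\Phi W)\|^2 .
\end{equation}
The last term is a sum of $\dim_\RR N$ squares of real linear functions of $C_\Phi$, so $F\in\fF_q$.

Decompose the Kraus operators of an arbitrary channel $\Phi$ as $K'_l=L_l+z_lW+Y_l$, where $L_l\in\cK$ and $Y_l=\Pi K'_l$. Put $v=\sum_l\bar z_lL_l$ and $\|Y\|^2=\sum_l\|Y_l\|^2$. Then $v$ is the component of $C_\Phi W$ in $\cK$, and
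\begin{equation}\label{value}
F(\Phi)=-\|z\|^2+M\|Y\|^2+M\|Pv\|^2 .
\end{equation}
In particular, $\widetilde F(K)=0$.

Let $K'\in V_n(\CC^{mr})$ be close to $K$. Both $\I_n$ and $\sum_lL_l^\dagger L_l$ belong to $\cS(\cK)$. Expanding $\sum_lK_l'^\dagger K'_l=\I_n$ therefore gives
\[
\dist\big(v^\dagger W+W^\dagger v,\cS(\cK)\big)=O(\|Y\|+\|z\|^2).
\]
By the definition of $N$, the sum of $\|Pv\|$ and this distance is a norm on the real vector space $\cK$. Also $\|z\|=O(\|v\|)$, because $(L_l)$ is close to the basis $(K_l)$. Hence
\[
\|z\|\le c\,(\|Pv\|+\|Y\|+\|z\|^2)
\]
near $K$, with a constant $c$ independent of $M$. When $\|z\|\le1/(2c)$, this gives $\|z\|^2\le8c^2(\|Pv\|^2+\|Y\|^2)$. So for $M=8c^2$ the point $K$ is a local minimum.

It remains to find a negative value of $\widetilde F$ on the same manifold. For small $t>0$, let $\Phi_t$ be the channel with the $r+1$ Kraus operators
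\[
K_l(\I_n-t^2W^\dagger W)^{1/2}\quad(1\le l\le r),\qquad tW .
\]
For this channel $\|z\|\ge t$, while $Y$ and $v$ are $O(t^2)$. By~\eqref{value}, we can fix $t$ with $F(\Phi_t)<0$.

Consider the compact convex set of Choi matrices $C$ with $P(CW)=P(C_{\Phi_t}W)$. On this set $F$ is affine, so it is negative at some extreme point $C_*$. The set is cut out of the positive semi-definite cone by
\[
n^2+\dim_\RR N\le r^2+2r<(r+1)^2
\]
real linear equations. If the rank of $C_*$ exceeded $r$, the homogeneous equations would have a nonzero Hermitian solution $D$ supported on the range of $C_*$. Then $C_*\pm\varepsilon D$ would lie in the set for small $\varepsilon$, contrary to extremality. So $C_*$ has rank at most $r$ and comes from a point of $V_n(\CC^{mr})$.
\end{proof}

\section{Products of Kraus operators and absence of traps}
\label{sec:absence}

In this section, we show that condition (c) fails when $r$ is large. The following inequality is the central step of the paper.

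\begin{theorem}\label{dimension}
For every complex subspace $\cK\subset\CC^{m\times n}$ and every $W\in\CC^{m\times n}$,
\[
\dim_\RR N(\cK,W)\ge2\big(\dim\cK-R(n,m)\big).
\]
\end{theorem}

We prove it in Appendix~\ref{A}. It balances two competing requirements. If $N(\cK,W)$ is small, the products $\cS(\cK)$ must leave room for the matrices $v^\dagger W+W^\dagger v$. But for $\cS(\cK)$ to be small, the parts of $\cK$ that act on different parts of the input must have nearly orthogonal ranges, and the output space has only $m$ dimensions.

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Suppose that $K$ is second-order critical for $F\in\fF_q$ and that $\pi(K)$ is not a minimizer. By Theorem~\ref{criterion}, $\dim\cK=r$ and $\dim_\RR N(\cK,W)\le q$ for some $W$. Theorem~\ref{dimension} gives $r\le R(n,m)+q/2$, contrary to the assumption.
\end{proof}

\section{Oriented graphs and existence of traps}
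\label{sec:existence}

In this section, we construct channels that satisfy condition (c). For linear objectives, classical channels suffice: all their Kraus operators are multiples of matrix units.

An oriented graph is a directed graph without loops, multiple arcs or pairs of opposite arcs. An arc $(a,b)$ has tail $a$ and head $b$.

\begin{definition}
An oriented graph is \emph{$m$-admissible} if every vertex is the tail of an arc, and the arcs can be split into at most $m$ classes so that the arcs in each class have a common head and pairwise non-adjacent tails.
\end{definition}

\begin{proposition}\label{graph}
If there is an $m$-admissible graph with $n$ vertices and at least $r\ge n$ arcs, then some linear functional has a trap on $V_n(\CC^{mr})$.
\end{proposition}

\begin{proof}
Keep one outgoing arc at each vertex and any $r-n$ further arcs. The resulting graph is still $m$-admissible. Label its vertices by $1,\dots,n$ and its nonempty classes by distinct numbers from $\{1,\dots,m\}$. Let $c(a,b)$ be the class of the arc $(a,b)$, let $b(c)$ be the head of the class $c$, and let $o(a)$ be the out-degree of $a$. Put
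\[
K_{ab}=o(a)^{-1/2}\,|c(a,b)\rangle\langle a|,\qquad W=\sum_c|c\rangle\langle b(c)| .
\]
The $r$ operators $K_{ab}$ are multiples of distinct matrix units, and $\sum K_{ab}^\dagger K_{ab}=\I_n$. Let $\cK$ be their span.

The space $\cS(\cK)$ is spanned by matrices $|a\rangle\langle a'|$ in which $a$ and $a'$ are equal or non-adjacent. So the $(a,b)$ entry of any of its elements is zero whenever $(a,b)$ is an arc. On the other hand, $K_{ab}^\dagger W=o(a)^{-1/2}|a\rangle\langle b|$. Let $v=\sum v_{ab}K_{ab}$. As there are no opposite arcs, the entry of $v^\dagger W+W^\dagger v$ at an arc $(a,b)$ is $o(a)^{-1/2}\,\overline{v_{ab}}$. Hence $N(\cK,W)=\{0\}$. This also shows that $W\notin\cK$, since otherwise $N(\cK,W)=\cK$. Now apply Theorem~\ref{criterion} with $q=0$.
\end{proof}

For example, the directed triangle gives $K_a=|a\rangle\langle a|$, $a=1,2,3$, and $W$ is a cyclic shift. So complete dephasing of a qutrit is a trap of a linear functional on $V_3(\CC^9)$.

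\begin{proposition}\label{many}
If $R(n,m)\ge4n$, there is an $m$-admissible graph with $n$ vertices and at least $R(n,m)-3n$ arcs.
\end{proposition}

We prove this in Appendix~\ref{B}. For $m=n$, the graph is a small modification of the following one. Split the vertices into four groups of sizes $0.4n$, $0.3n$, $0.2n$, $0.1n$, and draw an arc from each vertex to every vertex of every later group. This gives $0.35n^2$ arcs in $0.6n+0.3n+0.1n=n$ classes.

\begin{proof}[Proof of Theorem~\ref{main}(ii) and (iii)]
The first claim of (ii) follows from Propositions~\ref{graph} and~\ref{many}. For the second, split the $n$ vertices into three groups whose sizes differ by at most one. Draw all arcs from the first group to the second, from the second to the third, and from the third to the first. There are $\lfloor n^2/3\rfloor$ arcs. Classifying them by their heads shows that the graph is $m$-admissible for $m\ge n$.

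For (iii), extend the matrices $|1\rangle\langle a|$, $1\le a\le n$, to linearly independent $L_1,\dots,L_r\in\cH$, and put $K_l=L_l(\sum_jL_j^\dagger L_j)^{-1/2}$. Their span $\cK$ has dimension $r<nm$, so some $W$ lies outside it. Since $\dim_\RR N(\cK,W)\le2r$, Theorem~\ref{criterion} applies with $q=2r$.
\end{proof}

\begin{remark}
For $r>n$, the linear functionals that have traps form a set of measure zero, by the dimension count of~\cite{BVB}. Indeed, a trap requires $H_0-\widehat\Lambda$ to have a kernel of dimension at least $r$ for some $\Lambda$, and such $H_0$ form a set of codimension at least $r^2-n^2$. Among convex objectives, however, the traps can be made stable. Add $\varepsilon\Tr\big[(C_\Phi-C_{\pi(K)})^2\big]$ to~\eqref{bad}, with small $\varepsilon>0$. The new functional vanishes on the compact orbit $\pi^{-1}(\pi(K))$, is positive on the rest of a neighbourhood of it, and is negative somewhere else. So every uniformly small continuous perturbation of it also has a trap.
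\end{remark}

\section{Conclusions}
\label{sec:concl}

We have found how many Kraus operators are needed to remove all traps from optimization over quantum channels. For linear objectives the answer is $R(n,m)+O(n)$, which is $\frac7{20}n^2+O(n)$ for an $n$-level system. For general convex objectives it is $nm$. A point of the Stiefel manifold can be a trap exactly when its Kraus operators satisfy the algebraic condition of Theorem~\ref{criterion}, and classical channels attain the largest possible rank of a trap of a linear objective to within $O(n)$. The term of order $n$ in $r_*(n)$ is not determined here, and particular objectives may be free of traps well below the worst-case threshold.

\appendix
\section{Proof of Theorem~\ref{dimension}}
\label{A}

We begin with two auxiliary statements. For a space $\cL$ of matrices and a subspace $X$ of row vectors, let $\cL(X)$ be the space of matrices in $\cL$ all of whose rows lie in $X$.

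The first statement is an instance of the Kempf--Ness correspondence between stability and balanced metrics~\cite{KN,King}. We include a direct proof, which uses the Cauchy--Binet formula in the manner of~\cite{Barthe}.

\begin{proposition}\label{balance}
Let $\cL\subset\CC^{m\times e}$ be a subspace and let $d=(\dim\cL)/e$. Suppose that $\dim\cL(X)<d\dim X$ for every nonzero proper subspace $X\subset\CC^{1\times e}$. Then there is an invertible $e\times e$ matrix $B$ such that an orthonormal basis $(L_a)$ of $\cL B$ satisfies $\sum_aL_a^\dagger L_a=d\,\I_e$.
\end{proposition}

\begin{proof}
The case $e=1$ is trivial. Let $e\ge2$, so that $d>0$. Fix a basis $(L_a)$ of $\cL$ and consider
\[
\psi(Q)=\det\big(\Tr(L_aQL_b^\dagger)\big)_{a,b}
\]
on positive definite matrices $Q$ with $\det Q=1$. We show that $\psi$ attains its minimum.

Write $Q=U\diag(\mu_1,\dots,\mu_e)U^\dagger$ with $U$ unitary and $\mu_1\ge\dots\ge\mu_e$. By the Cauchy--Binet formula,
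\[
\psi(Q)=\sum_J|\Delta_J(U)|^2\prod_{(i,j)\in J}\mu_j .
\]
Here $J$ runs over the sets of $de$ positions in an $m\times e$ matrix, and $\Delta_J(U)$ is the determinant formed from the entries of the matrices $L_aU$ at these positions.

Take a minimizing sequence along which $U$ converges to some $U_0$. Select linearly independent coordinate functions on $\cL U_0$ greedily, column by column. This gives a set $J$ with $\Delta_J(U_0)\ne0$. The number of its positions in the first $s$ columns is
\[
c_s=de-\dim\{L\in\cL:\text{ the first $s$ columns of $LU_0$ vanish}\}.
\]
By the hypothesis, $c_s>de-d(e-s)=ds$ for $0<s<e$. Using $\prod_j\mu_j=1$ and summing by parts, we get
\[
\sum_{(i,j)\in J}\log\mu_j=\sum_{s=1}^{e-1}(c_s-ds)\log\frac{\mu_s}{\mu_{s+1}}\ge\varepsilon\log\frac{\mu_1}{\mu_e}
\]
for some $\varepsilon>0$. Since $|\Delta_J(U)|$ is eventually bounded away from zero, $\mu_1/\mu_e$ is bounded along the sequence. So the minimum is attained at some $Q$.

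Put $B=Q^{1/2}$ and replace $\cL$ by $\cL B$. The minimum is then attained at $\I_e$. A change of basis multiplies $\psi$ by a constant, so we may take $(L_a)$ orthonormal. Differentiating $\psi(\exp(tH))$ at $t=0$ gives $\Tr(H\sum_aL_a^\dagger L_a)=0$ for all traceless Hermitian $H$. Hence $\sum_aL_a^\dagger L_a$ is a scalar matrix, and its trace is $de$.
\end{proof}

The second statement is the numerical inequality that produces the function $R$.

\begin{proposition}\label{numeric}
Let $m>0$, $\nu\ge0$, $n_1,\dots,n_h>0$, $d_1\ge\dots\ge d_h\ge0$ and $0\le s_{ij}\le n_in_j$ be real numbers. Put $n=\sum_in_i$ and $r=\sum_in_id_i$. Suppose that
\begin{align}
2\sum_{i\le p}n_id_i&\le\nu+\sum_{\min(i,j)\le p}(n_in_j-s_{ij})&&\text{for }p=1,\dots,h,\label{room}\\
2\sum_iu_in_id_i&\le m+\sum_{i,j}u_iu_j\min(d_i,d_j)\,s_{ij}&&\text{for all }u_1,\dots,u_h\ge0,\label{overlap}
\end{align}
where the double sums are over ordered pairs. Then $2r-\nu\le2R(n,m)$.
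\end{proposition}

\begin{proof}
Let $k$ be as in~\eqref{R}, so that $(k-1)n\ge3m$, and let
\begin{equation}\label{lambda}
\lambda=\frac{6\big((k-1)n-2m\big)}{k^3-k}>0 .
\end{equation}
Divide $m,n_i,d_i$ by $\lambda$ and $\nu,s_{ij}$ by $\lambda^2$. This preserves $k$, the hypotheses and the conclusion; in~\eqref{overlap} one replaces $u_i$ by $\lambda u_i$. So we may assume that $\lambda=1$. Then
\begin{equation}\label{scaled}
(k-1)n-2m=\frac{k^3-k}6,\qquad 2R(n,m)=\frac{k-1}k\,n^2-\frac{k^3-k}{12},\qquad 2n\le k(k+1),
\end{equation}
where the inequality follows from $(k-1)n-2m\ge(k-1)n/3$.

\emph{Choice of the $u_i$.} For $u\in(0,1]$ and integers $l\ge1$, put
\[
\varphi_l(u)=\min\big\{1,\max\{0,\ l((l+1)u-1)\}\big\}.
\]
This function equals $0$ for $u\le\frac1{l+1}$, equals $1$ for $u\ge\frac1l$, and is linear in between. Consequently,
\begin{equation}\label{partition}
\sum_{l\ge1}\frac{\varphi_l(u)}{l(l+1)}=u .
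\end{equation}
The function $\frac1{2u}\sum_l(1-\varphi_l(u))$ is continuous on $(0,1]$ and decreases strictly from $+\infty$ to $0$. So there are unique numbers $0<u_1\le\dots\le u_h\le1$ with
\begin{equation}\label{choice}
2u_id_i=\sum_{l\ge1}\big(1-\varphi_l(u_i)\big).
\end{equation}

\emph{A bound for each pair.} We claim that for all $i,j$,
\begin{equation}\label{kernel}
\max\big\{1-\min(u_i,u_j),\ 2u_iu_j\min(d_i,d_j)\big\}\le1-\Gamma_{ij},\qquad
\Gamma_{ij}=\sum_{l\ge1}\frac{\varphi_l(u_i)\varphi_l(u_j)}{l(l+1)} .
\end{equation}
By symmetry assume $i\le j$, so that $u_i\le u_j$ and $d_i\ge d_j$. Choose $l$ with $\frac1{l+1}<u_j\le\frac1l$. Put $\alpha=\varphi_l(u_i)$ and $\beta=\varphi_l(u_j)$, so that $0\le\alpha\le\beta\le1$. For $l'<l$ the function $\varphi_{l'}$ vanishes at both points, and for $l'>l$ it equals $1$ at $u_j$. Hence~\eqref{partition} and~\eqref{choice} give
\[
\Gamma_{ij}=u_i-\frac{\alpha(1-\beta)}{l(l+1)},\qquad u_i\le\frac{l+\alpha}{l(l+1)},\qquad 2u_jd_j=l-\beta .
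\]
The first relation gives $1-u_i\le1-\Gamma_{ij}$. All three together give
\[
2u_iu_jd_j+\Gamma_{ij}\le\frac{(l+\alpha)(l+1-\beta)-\alpha(1-\beta)}{l(l+1)}=\frac{l+1+\alpha-\beta}{l+1}\le1 .
\]
This proves~\eqref{kernel}.

\emph{Summation.} Put $u_{h+1}=1$. Multiply~\eqref{room} by $u_{p+1}-u_p\ge0$ and sum over $p$. The weights add up to at most $1$, so
\[
2\sum_i(1-u_i)n_id_i\le\nu+\sum_{i,j}\big(1-\min(u_i,u_j)\big)(n_in_j-s_{ij}).
\]
Add twice the inequality~\eqref{overlap}. Since $s_{ij}$ and $n_in_j-s_{ij}$ are non-negative, \eqref{kernel} yields
\[
2r+2\sum_iu_in_id_i\le\nu+2m+\sum_{i,j}n_in_j(1-\Gamma_{ij}).
\]
Put $y_l=\sum_in_i\varphi_l(u_i)\in[0,n]$, and note that $y_l=n$ for large $l$. By~\eqref{choice}, the last inequality becomes
\[
2r-\nu\le2m+n^2-\sum_{l\ge1}\Big(\frac{y_l^2}{l(l+1)}-y_l+n\Big).
\]
For $l<k$, the bracket is at least $n-l(l+1)/4$, its minimum over all real $y_l$. For $l\ge k$ we have $2n\le l(l+1)$, so the bracket is decreasing in $y_l\in[0,n]$ and is at least $n^2/(l(l+1))$. Therefore
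\[
2r-\nu\le2m+n^2-(k-1)n+\frac{k^3-k}{12}-\frac{n^2}k=2R(n,m),
\]
where the equality follows from~\eqref{scaled}.
\end{proof}

With these statements in hand, we turn to the theorem.

\begin{proof}[Proof of Theorem~\ref{dimension}]
Put $r=\dim\cK$ and $\nu=\dim_\RR N(\cK,W)$. For an invertible $n\times n$ matrix $B$, we have $\cS(\cK B)=B^\dagger\cS(\cK)B$ and $N(\cK B,WB)=N(\cK,W)B$. So we are free to replace $(\cK,W)$ by $(\cK B,WB)$.

\emph{Step 1: a filtration of the space of rows.} We construct a filtration of Harder--Narasimhan type~\cite{HN},
\[
0=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_h=\CC^{1\times n}.
\]
Given $X_{i-1}$, consider for the subspaces $X\supsetneq X_{i-1}$ the ratio
\[
\frac{\dim\cK(X)-\dim\cK(X_{i-1})}{\dim X-\dim X_{i-1}} .
\]
It takes finitely many values. Let $d_i$ be the largest one, let $X_i$ be a subspace of least dimension that attains it, and put $n_i=\dim X_i-\dim X_{i-1}$. Then $\sum_in_i=n$ and $\sum_in_id_i=r$. Also $d_{i+1}\le d_i$, since otherwise $X_{i+1}$ would have given a ratio larger than $d_i$ at step $i$.

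After multiplication by a suitable $B$, each $X_i$ is spanned by the first $n_1+\dots+n_i$ coordinate rows. Split the columns into blocks of sizes $n_1,\dots,n_h$. Then $\cK(X_i)$ consists of the matrices in $\cK$ whose blocks after the $i$-th one vanish. Let $\cK_i\subset\CC^{m\times n_i}$ be the space of $i$-th blocks of the matrices in $\cK(X_i)$. Its dimension is $n_id_i$. For a nonzero proper subspace $X\subset\CC^{1\times n_i}$, the minimality of $X_i$ gives
\[
\dim\cK_i(X)=\dim\cK(X_{i-1}\oplus X)-\dim\cK(X_{i-1})<d_i\dim X .
\]
Apply Proposition~\ref{balance} to each $\cK_i$ and multiply by the resulting block diagonal matrix. We may then assume that each $\cK_i$ has an orthonormal basis $(L_{ia})_a$ with
\begin{equation}\label{balanced}
\sum_aL_{ia}^\dagger L_{ia}=d_i\,\I_{n_i}.
\end{equation}
Define
\[
s_{ij}=\dim\Span\{A^\dagger A':A\in\cK_i,\ A'\in\cK_j\}.
\]
Then $0\le s_{ij}=s_{ji}\le n_in_j$. It remains to verify~\eqref{room} and~\eqref{overlap}.

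\emph{Step 2: inequality~\eqref{room}.} View $n\times n$ matrices as $h\times h$ block matrices. Let $A\in\cK(X_i)$ and $A'\in\cK(X_j)$. The block $(i',j')$ of $A^\dagger A'$ vanishes unless $i'\le i$ and $j'\le j$. Its block $(i,j)$ is $A_i^\dagger A'_j$, where $A_i\in\cK_i$ and $A_j'\in\cK_j$ are the corresponding blocks of $A$ and $A'$. So for each pair $(i,j)$ we can choose $s_{ij}$ matrices in $\cS(\cK)$ that have this support and whose $(i,j)$ blocks are linearly independent. All the chosen matrices together are linearly independent. Indeed, in a nontrivial relation take a pair $(i,j)$ that occurs with the largest $i+j$. No other pair in the relation contributes to the block $(i,j)$, which is a contradiction.

Let $\cA_p$ be the space of matrices whose block $(i,j)$ vanishes whenever $\min(i,j)>p$. It contains the matrices chosen for all pairs with $\min(i,j)\le p$. Therefore
\[
\dim\cA_p-\dim\big(\cA_p\cap\cS(\cK)\big)\le\sum_{\min(i,j)\le p}(n_in_j-s_{ij}).
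\]
Both spaces on the left are closed under taking adjoints. So the left-hand side is also the real dimension of the quotient of their Hermitian parts. For $v\in\cK(X_p)$, the Hermitian matrix $v^\dagger W+W^\dagger v$ lies in $\cA_p$. This defines a real linear map from $\cK(X_p)$ to that quotient, and its kernel is contained in $N(\cK,W)$. Since $\dim_\RR\cK(X_p)=2\sum_{i\le p}n_id_i$, we obtain~\eqref{room}.

\emph{Step 3: inequality~\eqref{overlap}.} Put $T_i=\sum_aL_{ia}L_{ia}^\dagger$. This is a Hermitian $m\times m$ matrix with trace $n_id_i$. Consider the positive semi-definite operator
\[
\Theta=\sum_{a,b}|L_{ia}^\dagger L_{jb}\rangle\langle L_{ia}^\dagger L_{jb}|
\]
on $\CC^{n_i\times n_j}$. It has rank $s_{ij}$ and trace $\Tr(T_iT_j)$. By Bessel's inequality and~\eqref{balanced},
\[
\langle Z,\Theta Z\rangle=\sum_{a,b}|\langle L_{jb},L_{ia}Z\rangle|^2\le\sum_a\|L_{ia}Z\|^2=d_i\|Z\|^2 .
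\]
Hence $\Tr(T_iT_j)\le d_is_{ij}$. Exchanging $i$ and $j$, we get $\Tr(T_iT_j)\le\min(d_i,d_j)s_{ij}$. For $u_i\ge0$ it follows that
\[
0\le\Tr\Big(\I_m-\sum_iu_iT_i\Big)^2\le m-2\sum_iu_in_id_i+\sum_{i,j}u_iu_j\min(d_i,d_j)\,s_{ij},
\]
which is~\eqref{overlap}. Proposition~\ref{numeric} now gives $\nu\ge2(r-R(n,m))$.
\end{proof}

\section{Proof of Proposition~\ref{many}}
\label{B}

Write $R=R(n,m)$, and let $k$ and $\lambda$ be given by~\eqref{R} and~\eqref{lambda}. Consider the decreasing arithmetic progression
\[
x_i=\frac nk+\lambda\Big(\frac{k+1}2-i\Big),\qquad i=1,\dots,k .
\]
Its last term is $x_k=\big(6m-2(k-2)n\big)/\big(k(k+1)\big)$, which is positive because $k-2<3m/n$. From $\sum_i\big(\frac{k+1}2-i\big)^2=(k^3-k)/12$ we get
\[
\sum_ix_i=n,\qquad\sum_i(i-1)x_i=m,\qquad\sum_ix_i^2=n^2-2R .
\]

We round this progression to integers. For $0\le i\le k$, put
\[
\tau_i=\Big\lfloor\Big(1-\frac1n\Big)\sum_{j>i}x_j\Big\rfloor,
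\]
and for $1\le i\le k$ put $n_i=\tau_{i-1}-\tau_i$. Then $0\le n_i\le x_i+1$ and $\sum_in_i=n-1$. The integer $\sum_{i\ge1}\tau_i$ is at most $(1-1/n)m$, hence at most $m-1$. Moreover,
\[
\sum_in_i^2\le\sum_in_i(x_i+1)\le\frac12\sum_in_i^2+\frac12\sum_ix_i^2+n-1 .
\]
Thus $\sum_in_i^2\le n^2-2R+2(n-1)$, and
\[
\sum_{i<j}n_in_j=\frac12\Big((n-1)^2-\sum_in_i^2\Big)\ge R-2n .
\]

Split the vertices $1,\dots,n-1$ into groups of sizes $n_1,\dots,n_k$. Draw an arc from each vertex to every vertex of every later group. Put two arcs in the same class if they have the same head and their tails lie in the same group. The arcs with tails in the $i$-th group form at most $\tau_i$ classes. So there are at most $m-1$ classes and at least $R-2n\ge2n$ arcs.

Let $E$ be the first nonempty group and $E'$ the last one. Since there are at least $2n$ arcs, at least two of the vertices $1,\dots,n-1$ lie outside $E$. In particular, $E'\ne E$. Delete one class of arcs with tails in $E$. Fewer than $n$ arcs are lost, and every vertex of $E$ keeps an outgoing arc.

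Finally, add the vertex $n$ and two new classes. The first consists of the arcs from all vertices of $E'$ to $n$. The second is a single arc from $n$ to a vertex of $E$. Now every vertex has an outgoing arc, there are no opposite arcs, and the tails in each class are pairwise non-adjacent. The graph has at most $m$ classes and at least $R-3n$ arcs. \qed

\begin{thebibliography}{99}
\bibitem{Pechen} A. Pechen, D. Prokhorenko, R. Wu, H. Rabitz. Control landscapes for two-level open quantum systems. \emph{J. Phys. A} 41 (2008), 045205.
\bibitem{Oza} A. Oza, A. Pechen, J. Dominy, V. Beltrani, K. Moore, H. Rabitz. Optimization search effort over the control landscapes for open quantum systems with Kraus-map evolution. \emph{J. Phys. A} 42 (2009), 205305.
\bibitem{RW} M. Reimpell, R. F. Werner. Iterative optimization of quantum error correcting codes. \emph{Phys. Rev. Lett.} 94 (2005), 080501.
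\bibitem{Ahmed} S. Ahmed, F. Quijandr\'ia, A. F. Kockum. Gradient-descent quantum process tomography by learning Kraus operators. \emph{Phys. Rev. Lett.} 130 (2023), 150402.
\bibitem{Rabitz} H. Rabitz, M. Hsieh, C. Rosenthal. Quantum optimally controlled transition landscapes. \emph{Science} 303 (2004), 1998--2001.
\bibitem{Wu} R. Wu, A. Pechen, H. Rabitz, M. Hsieh, B. Tsou. Control landscapes for observable preparation with open quantum systems. \emph{J. Math. Phys.} 49 (2008), 022108.
\bibitem{RVP} I. Russkikh, B. Volkov, A. Pechen. Quantum channels, complex Stiefel manifolds, and optimization. arXiv:2408.09820 (2024).
\bibitem{Ge} X. Ge, S. Cheng, G. Zhang, R.-B. Wu. Optimization landscapes of variational quantum algorithms. arXiv:2603.05190 (2026).
\bibitem{Choi} M.-D. Choi. Completely positive linear maps on complex matrices. \emph{Linear Algebra Appl.} 10 (1975), 285--290.
\bibitem{BM} S. Burer, R. D. C. Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Math. Program.} 103 (2005), 427--444.
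\bibitem{BVB} N. Boumal, V. Voroninski, A. S. Bandeira. Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs. \emph{Comm. Pure Appl. Math.} 73 (2020), 581--608.
\bibitem{WW} I. Waldspurger, A. Waters. Rank optimality for the Burer--Monteiro factorization. \emph{SIAM J. Optim.} 30 (2020), 2577--2602.
\bibitem{OSV} L. O'Carroll, V. Srinivas, A. Vijayaraghavan. The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound. arXiv:2211.12389 (2022).
\bibitem{Journee} M. Journ\'ee, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.} 20 (2010), 2327--2351.
\bibitem{Barvinok} A. I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.} 13 (1995), 189--202.
\bibitem{Pataki} G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.} 23 (1998), 339--358.
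\bibitem{KN} G. Kempf, L. Ness. The length of vectors in representation spaces. \emph{Lecture Notes in Math.} 732 (1979), 233--243.
\bibitem{King} A. D. King. Moduli of representations of finite dimensional algebras. \emph{Quart. J. Math.} 45 (1994), 515--530.
\bibitem{Barthe} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134 (1998), 335--361.
\bibitem{HN} G. Harder, M. S. Narasimhan. On the cohomology groups of moduli spaces of vector bundles on curves. \emph{Math. Ann.} 212 (1975), 215--248.
\end{thebibliography}

\end{document}
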